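# On the Price of Unknown Structure under Coordinate-level Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much coordinate-level corruption a data set tolerates when the structure that protects it must be learned from the corrupted samples. For $N$ samples on a generic $r$-dimensional subspace of $\mathbb R^n$, we show that hiding $t\ge2$ entries per coordinate can make the subspace ambiguous if and only if
$$t\ \ge\ \frac{n-r}{2n-r-1}\,(N-r+1).$$
The previous guarantee assumed infinitely many samples and never exceeded a corrupted fraction of order $n^{-1/2}$. We also find the exact answer for unequal budgets and for replacements, and we deduce the breakdown point of mean estimation. For arbitrary linear structure, and for polynomial structure, we show that not knowing the structure costs at most a factor of two in the limiting budget.

## 1 Introduction

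Dependencies among coordinates protect data, because a damaged entry can be recomputed from intact ones. Liu, Park, Rekatsinas and Tzamos (2021) quantified this protection for samples $x=Az$ on an $r$-dimensional subspace of $\mathbb R^n$. Let $m_A$ be the least number of nonzero entries in a nonzero vector of the subspace. If $A$ is known, corrupting a $\rho$-fraction of each coordinate ruins only an $O(\rho n/m_A)$-fraction of the samples.

In data cleaning, however, the dependencies are learned from the damaged data, so the adversary can attack them too. For missing entries, infinitely many samples and $m_A=n-r+1$, Liu et al. (Lemma 3) show that the subspace
$$\text{can be learned if }\ \rho<\frac{m_A-1}{n+(m_A-1)(m_A-2)},\qquad\text{and cannot if }\ \rho\ge\frac{m_A-1}{n}.$$
The first bound never exceeds $1/(2\sqrt n-1)$. For $r=n/2$, the two bounds are $2/(n+2)$ and $1/2$. This leaves open whether almost all of the protection depends on knowing $A$.

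**Problem Summary** We ask what it costs not to know the structure. Given $N$ samples and a separate budget for each coordinate, when can an adversary conceal the structure, and how much of it can be concealed?

**Main Contributions** First, we solve the concealment problem for generic $A$, at every dimension, rank and sample size. The adversary succeeds exactly when it can afford one simple attack. With equal budgets, the critical fraction tends to
$$\rho^*=\frac{n-r}{2n-r-1}=\frac{m_A-1}{n+m_A-2}$$
for missing entries and to $\rho^*/2$ for replacements. We also determine how many linear relations can be lost above this threshold. The main tool is a new bound on the dimension of the stress space of a matrix completion problem.

Second, we characterize the limiting threshold for every $A$. Not knowing $A$ has the same effect as letting the adversary append one column to it. This reduces the tolerable budget by at most half, and the factor of two extends to polynomial structure.

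Finally, we obtain mean estimation error $O(\rho n/m_A+\sqrt{r/N})$ without knowledge of $A$, for $\rho$ up to a constant times $m_A/n$. This includes replacements, for which Liu et al. left recovery under unknown structure open. Our results are mainly information-theoretic. For missing entries, we reach the threshold in polynomial time when $r$ or $n-r$ is bounded.

## 2 Background and Motivation

**Structured Data** Let $A\in\mathbb R^{n\times r}$ have rank $r$ and range $U$, where $1\le r<\min(n,N)$. Throughout,
$$k=n-r,\qquad K=N-r.$$
The samples are $x_j=Az_j$, where $z_1,\dots,z_N$ are i.i.d. with a density. They form the columns of $X=AZ$, and almost surely any $r$ of them span $U$. *Generic* means outside a Lebesgue-null set. For generic $A$, all $r\times r$ minors are nonzero and $m_A=k+1$.

For mean estimation we take $z_j$ Gaussian, so $x_j\sim\mathcal N(\mu,\Sigma)$. The Mahalanobis norm $\|v\|_\Sigma$ equals $(v^\top\Sigma^+v)^{1/2}$ on $U$ and is infinite off $U$.

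**Concealment** The value-fraction adversary $\mathcal A_2^\rho$ inspects the samples and then hides or replaces up to $t=\lfloor\rho N\rfloor$ entries of each coordinate. We write $E\subseteq[n]\times[N]$ for a pattern of hidden entries and $H_j$ for the hidden coordinates of sample $j$. The space of vectors supported on $H$ is $\mathbb R^H$.

**Definition 1.** A subspace $U'$ of dimension at most $r$ *fits* if $x_j\in U'+\mathbb R^{H_j}$ for every $j$. The pattern *conceals the structure* if some $U'\ne U$ fits.

All statements about concealment hold with probability one. There are finitely many patterns, so these statements cover adaptive adversaries.

**Motivation** The following *basic attack* uses three kinds of samples.

1. Leave $r-1$ samples intact.
2. In some samples, hide only the first coordinate.
3. In each remaining sample, hide $k$ coordinates other than the first.

This conceals a generic structure. Choose $\xi\ne0$ orthogonal to the latent vectors of the intact samples, and put $A'=A+se_1\xi^\top$ for a small $s\neq0$. The change is invisible on the first two kinds of samples. A sample of the third kind shows only $r$ entries, which $A'$ can match. The range of $A'$ differs from $U$ because $e_1\notin U$.

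## 3 Information Theoretic Analysis

Table 1 summarizes the limiting thresholds. All proofs appear in the supplementary material.

| Structure | Known $A$: no sample is recoverable | Unknown $A$: structure is concealed |
|---|---|---|
| Generic | $m_A/n$ | $(m_A-1)/(n+m_A-2)$ |
| Arbitrary | $1/\nu(U)\ge m_A/n$ | $1/\nu^+(U)\ge 1/(2\nu(U))$ |

*Table 1: Critical values of $\rho$ for missing entries as $N\to\infty$. Section 3.3 defines $\nu$ and $\nu^+$.*

### 3.1 The Exact Threshold for Generic Structure

No budget allows concealment unless it allows the basic attack.

**Theorem 1.** *Let $t_1\ge\dots\ge t_n\ge0$ be integers with $t_1\ge2$, and let $b=\max(K+1-t_1,0)$. For generic $A$, an adversary that may hide $t_i$ entries of coordinate $i$ can conceal the structure if and only if*
$$\sum_{i=2}^n\min(t_i,b)\ \ge\ kb.\tag{1}$$

**Corollary 1.** *For generic $A$, hiding $t\ge2$ entries per coordinate can conceal the structure if and only if $t\ge\rho^*(N-r+1)$.*

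*If instead up to $t$ entries per coordinate are replaced and $2t<\rho^*(N-r+1)$, then every matrix of rank at most $r$ within $t$ changes per row of the observed matrix has column space $U$.*

For example, the Mice Protein experiment of Liu et al. has $n=77$, $r=10$ and $N=1080$. Their bounds place the threshold between $1.5\%$ and $87\%$. Generic data of this shape tolerate $501$ hidden entries per coordinate, and not $502$.

The assumption $t\ge2$ is needed: a generic $4\times4$ matrix of rank two with hidden diagonal is well known to have two completions.

Theorem 1 follows from an inequality that combines the total and per-coordinate budgets.

**Proposition 1.** *Let $A$ be generic and $t\ge2$. A pattern $E$ with at most $t$ entries per coordinate does not conceal the structure if*
$$|E|+(k-1)t<k(K+1).\tag{2}$$

The basic attack makes the two sides equal. With $|E|=\alpha nN$ and $t=\rho N$, the limiting condition is $\alpha n+(k-1)\rho<k$. Taking $\alpha=\rho$ gives $\rho^*$. Taking $\rho=1$ recovers the threshold $\alpha=1/n$ of Liu et al. for an adversary limited only in total.

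The proof studies linear checks on the visible entries, known as *stresses*. At least $kK-|E|$ independent stresses survive the corruption, and concealment forces them to share a left kernel. The next lemma shows that a shared kernel leaves room for very few stresses.

**Lemma 1.** *Fix subspaces $Y_1,\dots,Y_n\subseteq\mathbb R^K$. For $W=[w_1,\dots,w_n]\in\mathbb R^{k\times n}$, let*
$$S=\{Q\in\mathbb R^{k\times K}:\ w_i^\top Qy=0\text{ for all }i\text{ and all }y\in Y_i\}.$$
*Let $L\subseteq\mathbb R^k$ and $R\subseteq\mathbb R^K$ be the common left and right kernels of the matrices in $S$. For generic $W$, if $L\ne0$, then*
$$\dim S\ \le\ (k-\dim L)\,\max_i\dim\big(Y_i/(Y_i\cap R)\big).$$

Above the threshold, knowing the distribution of $z$ does not help.

**Theorem 2.** *Fix the law of $z$ and any estimator.*

*(a) If (1) holds, the basic attack makes the estimate of $U$ wrong with probability one, for almost every $A$.*

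*(b) If $2t\ge\rho^*(N-r+1)$, replacing $t$ entries per coordinate can make the estimate of $U$ wrong with probability at least $1/2$ when $A$ has independent standard Gaussian entries.*

*(c) If $z$ is Gaussian and $t\ge\rho^*N$, hiding $t$ entries per coordinate can force $\|\hat\mu-\mu\|_\Sigma\ge\|\mu\|_\Sigma$ with probability one, for almost every $A$.*

### 3.2 Loss of Structure above the Threshold

The subspace $U$ satisfies $k$ independent linear relations. The visible data certify those that hold on every fitting subspace. If $\widehat U$ is the sum of all fitting subspaces, then $\dim\widehat U-r$ relations are *lost*.

**Theorem 3.** *Let $A$ be generic and $1\le\ell\le k$. Put $\rho_\ell=k/(n+k-\ell)$ if $\ell\le r$, and $\rho_\ell=\ell/(r+\ell)$ otherwise. Hiding $t$ entries per coordinate can cause the loss of at least $\ell$ relations if $t\ge\rho_\ell(N-r+1)$. It cannot if $t<\rho_\ell(N-r)$.*

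The relations thus disappear one at a time between $\rho_1=\rho^*$ and $\rho_k=(m_A-1)/n$. The impossibility bound of Liu et al. marks the loss of the last one.

### 3.3 Bounds for Arbitrary Structure

For weights $\beta\in\mathbb R^n_{\ge0}$, write $\beta(H)=\sum_{i\in H}\beta_i$.

**Definition 2.** For a nonzero subspace $V$, let
$$\nu(V)=\min\{\beta([n]):\ \beta(\operatorname{supp}v)\ge1\text{ for all }v\in V\setminus\{0\}\}.$$
Let $\nu^+(U)=\max_{v\notin U}\nu(U+\mathbb Rv)$.

We have $1\le\nu(U)\le n/m_A$. When $A$ is known, a sample is unrecoverable exactly when its hidden set contains the support of a nonzero vector of $U$. By linear programming duality, $1/\nu(U)$ is the limiting budget needed to do this to every sample.

**Theorem 4.** *For every $A$ of rank $r$, the following hold for missing entries.*

*(a) $\mathcal A_2^\rho$ cannot conceal the structure if $\nu^+(U)\,t<N-rk$. It can if $\rho>1/\nu^+(U)$ and $N$ is large enough.*

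*(b) $\mathcal A_2^\rho$ cannot conceal the structure if $2\nu(U)\,t\le N-n$.*

*In particular, $\nu(U)\le\nu^+(U)\le2\nu(U)$.*

The factor of two is attained. Index the coordinates by $s\in\{\pm1,\dots,\pm n/2\}$ for an even $n\ge6$, and let
$$U=\Big\{u:\ \sum_s u_s=\sum_s su_s=\sum_s s^2u_s=0\Big\}.$$
Here $m_A=4=k+1$. The $n/2$ vectors $(e_s-e_{-s})/s$ have disjoint supports and lie in one nonzero coset of $U$. The threshold is therefore $2/n=m_A/(2n)$. The generic value is $3/(n+2)$, so $n$, $r$ and $m_A$ do not determine the threshold.

**Polynomial Structure** Now let $x_j=f(z_j)$, where $f:\mathbb R^r\to\mathbb R^n$ is a polynomial map of degree at most $q$ whose Jacobian has rank $r$ somewhere. Call $H$ *unrecoverable* if some $f_i$ is not a rational function of $(f_l)_{l\notin H}$. Let $\nu(f)$ be the least total weight that gives every unrecoverable set weight at least one. For linear $f$, this is $\nu(U)$.

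**Theorem 5.** *Suppose at most $t$ entries per coordinate are hidden and $2\nu(f)\,t<N-n\binom{r+q}{q}$. Almost surely, every polynomial map $g:\mathbb R^r\to\mathbb R^n$ of degree at most $q$ that can match the visible entries of each sample satisfies exactly the same polynomial relations as $f$.*

## 4 Algorithms

We return to linear structure and use the two-step scheme of Liu et al.

**Two-Step Estimator** *Recover:* find any matrix $\hat X$ of rank at most $r$ from which the adversary could have produced the observed data. *Estimate:* return a Tukey median of its columns. If $r$ is unknown, take $\hat X$ of least rank.

**Theorem 6.** *Let $z$ be Gaussian, and put $\epsilon=\rho\,\nu(U)\le\rho n/m_A$ and $\eta=\sqrt{(r+\log(1/\delta))/N}$. Suppose no pattern with $t$ entries per coordinate ($2t$ for replacements) conceals the structure. With probability at least $1-\delta$:*

*(a) If $\epsilon+\eta$ is below an absolute constant, the two-step estimator has $\|\hat\mu-\mu\|_\Sigma=O(\epsilon+\eta)$.*

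*(b) For missing entries and any $\epsilon<1$, the average of the samples that have a unique completion has error $O\big((\epsilon\sqrt{\log(e/\epsilon)}+\eta)/(1-\epsilon)\big)$.*

By Theorem 4, the hypothesis holds for every $A$ if $\rho\le m_A/(8n)$ and $N\ge2n$. For generic $A$, $N\ge2r$ suffices by Corollary 1, since $\rho^*\ge m_A/(2n)$.

We also have $\rho^*<m_A/n$. For generic $A$ and large $N$, part (b) therefore bounds the error at every $\rho<\rho^*$, uniformly in the law of $z$. Theorem 2(c) rules this out for $\rho>\rho^*$. Hence **$\rho^*$ is the breakdown point of Mahalanobis mean estimation with missing entries and unknown generic structure.**

**Recovery by Linear Algebra** We do not know how to perform the recovery step efficiently in general. For missing entries and known $r$, the following procedure uses $\binom n{r+1}\operatorname{poly}(n,N)$ arithmetic operations.

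> **Algorithm 1.** For each set of $r+1$ coordinates that is fully visible in at least $r$ samples, record all linear relations that these samples satisfy on it. Return the subspace defined by the recorded relations.

**Theorem 7.** *For every $A$ of rank $r$, Algorithm 1 almost surely returns $U$ if $\nu^+(U)\,t<N-(r-1)\binom n{r+1}$.*

When $r$ or $n-r$ is bounded, polynomial time and sample size thus suffice up to any fixed fraction of the exact threshold.

## 5 Related Work

**Entry-level Corruption** The closest results are Lemmas 2 and 3 and Theorem 7 of Liu et al. (2021). Hubert et al. (2026) survey cellwise breakdown points of location and covariance estimators. Deterministic guarantees for robust PCA, beginning with Chandrasekaran et al. (2011), give efficient algorithms. They require incoherence and few corruptions in every row and every column.

**Unique Completion** Pimentel-Alarcón et al. (2016) give the combinatorial criterion used by Liu et al. We borrow their notion of a fitting subspace and the idea of counting constraints against parameters. Garamvölgyi et al. (2025) prove sharp minimum-degree conditions for symmetric and skew-symmetric completion when the size is at least a constant times $r^2$. For rectangular matrices, they show that connectivity of order $r^3$ suffices. Krivelevich et al. (2026) and Jordán et al. (2025) study degree conditions for graph rigidity. Theorem 1 is exact at every rank and constrains only the rows.

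**Stresses and Codes** Lemma 2 below adapts an argument of Connelly (2005). Shared stress kernels come from Gortler et al. (2010). Singer and Cucuringu (2010) and Király et al. (2015) apply stresses to matrix completion, and our tensor coordinates follow Brakensiek et al. (2024). The limiting quantity $\nu^+$ is related to the generic subspace intersections studied by Brakensiek et al. (2023). To our knowledge, Lemma 1 is new.

## 6 Conclusion

Learning the structure from corrupted samples costs at most half of the limiting corruption budget. For generic linear structure we found the exact cost at every sample size, and a single attack accounts for it. Efficient recovery up to the threshold for all ranks remains open, as does the case of approximate structure.

## 7 Supplementary Material

A fitting subspace of dimension below $r$ can be enlarged to an $r$-dimensional one other than $U$. When the structure is concealed, we therefore take $\dim U'=r$. For a subspace $V$, we write $V_I$ for its projection onto the coordinates in $I$.

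### 7.1 Proof of Lemma 1

Consider the matrices $W$ that minimize $\dim S(W)$ and, subject to this, minimize $\dim L(W)$. These are maximal-rank conditions, so they define an open set whose complement lies in a proper algebraic set. On this open set, $S(W)$ and $L(W)$ vary smoothly.

Fix such a $W$ with $L=L(W)\ne0$, and put $h=k-\dim L$. For $W'$ near $W$, choose a smooth function $p(W')\in L(W')$ with $p(W)\ne0$. Let $dp$ be its derivative at $W$.

*The kernel moves in every direction.* For invertible $g$, we have $S(gW)=g^{-\top}S(W)$, and hence $L(gW)=gL$. So for every $G\in\mathbb R^{k\times k}$ and small $s$,
$$e^{-sG}\,p(e^{sG}W)\in L.$$
Differentiating at zero gives $dp[GW]\equiv Gp(W)\pmod L$. Since $p(W)\neq0$, the map $dp$ is onto $\mathbb R^k/L$.

The single-column matrices $\phi e_i^\top$ span $\mathbb R^{k\times n}$. We can therefore choose $h$ of them, $\phi_ae_{i_a}^\top$ for $a=1,\dots,h$, such that the vectors
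$$u_a=dp[\phi_ae_{i_a}^\top]$$
span $\mathbb R^k$ together with $L$.

*A stress that survives these motions is zero.* Suppose $Q\in S$ and $\phi_a^\top Q$ vanishes on $Y_{i_a}$ for every $a$. Then $Q\in S(W+s\phi_ae_{i_a}^\top)$ for all $s$. For small $s$, this gives
$$p(W+s\phi_ae_{i_a}^\top)^\top Q=0.$$
Differentiating gives $u_a^\top Q=0$. The vectors of $L$ also annihilate $Q$, so $Q=0$.

The linear map $Q\mapsto(\phi_a^\top Q|_{Y_{i_a}})_{a\le h}$ is thus injective on $S$. Its $a$-th component is a functional on $Y_{i_a}$ that vanishes on $Y_{i_a}\cap R$. Counting dimensions proves the lemma. ∎

### 7.2 Stresses of a Pattern

Choose $W\in\mathbb R^{k\times n}$ with kernel $U$, and $Y=[y_1,\dots,y_N]\in\mathbb R^{K\times N}$ whose kernel is the row space of $Z$. Given $E$, let $Y_i=\operatorname{span}\{y_j:(i,j)\in E\}$, and define $S,L,R$ as in Lemma 1. Then
$$\dim S\ge kK-|E|,\tag{3}$$
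with equality exactly when the matrices $w_iy_j^\top$, $(i,j)\in E$, are linearly independent.

The conclusion of Lemma 1 is invariant under $W\mapsto gW$. For each $Z$ of rank $r$, it therefore holds for almost every $U$. By Fubini's theorem, it holds for almost every $(A,Z)$ and all patterns.

**Lemma 2.** *For almost every $(A,Z)$, the following holds. If $X'=A'Z'$ agrees with $X$ outside $E$, where $A'\in\mathbb R^{n\times r}$, then the columns of $WA'$ lie in $L$ and the columns of $Y(X'-X)^\top$ lie in $R$.*

*Proof.* Let $\pi(A,Z)$ be the list of visible entries of $AZ$. Let $\mathcal I$ be the prime ideal of polynomials $P$ with $P\circ\pi=0$. By the chain rule, the gradients $\nabla P(\pi(A,Z))$, $P\in\mathcal I$, are orthogonal to the image of $d\pi$.

For generic $(A,Z)$, they fill its orthogonal complement. Indeed, by the Jacobian criteria in characteristic zero, the generic rank of $d\pi$ is the dimension of the variety of $\mathcal I$, and the generic rank of the gradients is its codimension.

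Take $Q\in S$ and set $\Omega=W^\top QY$. This matrix vanishes on $E$ and satisfies $A^\top\Omega=0$ and $\Omega Z^\top=0$. It is thus orthogonal to the image of $d\pi$, so its visible part equals $\nabla P(\pi(A,Z))$ for some $P\in\mathcal I$.

Since $\pi(A',Z')=\pi(A,Z)$, differentiating $P\circ\pi=0$ at $(A',Z')$ gives $A'^\top\Omega=0$ and $\Omega Z'^\top=0$. Both $W$ and $Y$ have full row rank, so $(WA')^\top Q=0$ and $QYX'^\top=0$. Finally, $YX^\top=0$. ∎

In particular, $WU'\subseteq L$ for every fitting subspace $U'$.

### 7.3 Proof of Proposition 1

Suppose $U'\ne U$ fits and has dimension $r$. Choose a completion $X'$ with columns in $U'$, and let $\Delta=X'-X$. Shrink $E$ to the support of $\Delta$, which preserves all hypotheses. By Lemma 2, $0\ne WU'\subseteq L$.

Every row of $\Delta$ has at most $K$ nonzero entries. This is clear if $t\le K$, and otherwise (2) gives $|E|\le K$. A nonzero vector in the row space of $Z$ has at most $r-1$ zeros, and hence at least $K+1$ nonzero entries. So $Y$ does not annihilate any nonzero row of $\Delta$.

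By Lemma 2, a nonzero row $i$ of $\Delta$ therefore gives a nonzero vector of $Y_i\cap R$. A zero row has $Y_i=0$. In both cases, $\dim(Y_i/(Y_i\cap R))\le t-1$.

Condition (2) says that $kK-|E|\ge(k-1)(t-1)$. Combining it with (3) and Lemma 1 gives
$$(k-1)(t-1)\ \le\ kK-|E|\ \le\ \dim S\ \le\ (k-\dim L)(t-1).$$
Since $t\ge2$ and $L\ne0$, equality holds throughout. Hence $L=\mathbb Rp$ is a line, and the matrices $w_iy_j^\top$, $(i,j)\in E$, are linearly independent.

At most $r-1$ samples lie in $U\cap U'$, so at least $K+1$ columns $\Delta_j$ are nonzero. For each of them, $W\Delta_j=Wx'_j\in\mathbb Rp$. The matrices
$$(W\Delta_j)\,y_j^\top=\sum_i\Delta_{ij}\,w_iy_j^\top$$
are linearly independent, because they are nontrivial combinations of disjoint parts of an independent family. Yet they all lie in the $K$-dimensional space $\{py^\top:y\in\mathbb R^K\}$. This is a contradiction. ∎

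### 7.4 Proof of Theorem 1 and Corollary 1

Suppose (1) holds. Choose integers $0\le s_i\le\min(t_i,b)$ for $i\ge2$, with sum $kb$. List each coordinate $i$ consecutively $s_i$ times, and deal the list cyclically to $b$ samples. Each sample receives $k$ distinct coordinates, which we hide. Hide the first coordinate in another $K+1-b\le t_1$ samples. This is the basic attack.

Now suppose (1) fails, so that $b\ge1$. Put $B=\{1\}\cup\{i:t_i\ge b\}$ and $k'=k-|B|+1$. The failure of (1) reads
$$\sum_{i\notin B}t_i<k'b,$$
so $k'\ge1$. For $i\in B$, keep only the $r+k'$ coordinates in $I=B^c\cup\{i\}$. The restricted pattern $E_I$ satisfies
$$|E_I|+(k'-1)t_1<k'b+k't_1=k'(K+1).$$
By Proposition 1, every fitting $U'$ has $U'_I=U_I$.

Since $|B^c|\ge r$, a vector of $U$ is determined by its entries on $B^c$. Each $u'\in U'$ thus agrees on $B^c$ with a unique $u\in U$. The equalities $U'_I=U_I$ force $u'_i=u_i$ for all $i\in B$. Hence $U'\subseteq U$, and $U'=U$ because $\dim U'_I=r$.

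For equal budgets, (1) is equivalent to $(n-1)t\ge k(K+1-t)$, since $n-1\ge k$. This is $t\ge\rho^*(K+1)$. For replacements, a matrix as in Corollary 1 differs from $X$ in at most $2t$ entries per row. Its column space fits the pattern formed by those entries, and so equals $U$. ∎

### 7.5 Proof of Theorem 2

Give $A$ independent standard Gaussian entries, and let $a$ be its first row. An event of probability zero under this prior has probability zero for almost every $A$.

(a) Run the basic attack. Reveal to the estimator the other rows of $A$ and the latent vectors of the first two kinds of samples. The intact samples give $r-1$ linear measurements of $a$, which leave it Gaussian on a line. Given $A$, the visible parts of the third kind of samples have a density. By Bayes' formula, the posterior of $a$ has a density on that line. The other rows have rank $r$, so distinct values of $a$ give distinct subspaces. Every estimate is therefore wrong almost surely.

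(b) Take a basic attack $E$ with at most $2t$ entries per coordinate. Split it into $E'$ and $E''$, each with at most $t$ entries per coordinate. Draw $X'$ independently from the conditional law of $X$ given its entries outside $E$. The pair $(X,X')$ is exchangeable, and its column spaces differ almost surely by (a).

The adversary flips a fair coin and copies the entries of $X'$ onto either $E'$ or $E''$. Exchanging $X$ with $X'$ and reversing the coin preserves both the joint law and the observed matrix. The estimator therefore outputs the two column spaces with equal probability, and this probability is at most $1/2$.

(c) Since $t\ge\rho^*N$, the construction of Section 7.4 works with $N$ in place of $K+1$ and leaves no sample intact. As in (a), the posterior of $a$ then has a density on $\mathbb R^r$. A given nonzero vector belongs to $U$ only if $a$ lies in a particular affine hyperplane. So almost surely either $\hat\mu=0$ or $\hat\mu\notin U$, and the error is $\|\mu\|_\Sigma$ or infinite. ∎

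### 7.6 Proof of Theorem 3

Suppose at least $\ell$ relations are lost. Lemma 2 gives $W\widehat U\subseteq L$, so $\dim L\ge\ell$. By (3) and Lemma 1,
$$kK-nt\le(k-\ell)t,\qquad\text{that is,}\qquad t\ge\frac{kK}{n+k-\ell}.$$
Next choose $r+\ell$ coordinates onto which $\widehat U$ projects surjectively. They form a generic instance of codimension $\ell$ in which all $\ell$ relations are lost. The same inequality for this instance gives $t\ge\ell K/(r+\ell)$. Hence $t\ge\rho_\ell K$.

Conversely, let $t\ge\rho_\ell(K+1)$. We may assume $t\le K+1$. Leave $r-1$ samples intact, and treat the others as follows.

- If $\ell\le r$, hide $[\ell]$ in $t$ samples. In each remaining sample, hide $k$ of the other $n-\ell$ coordinates, chosen cyclically. This is within budget because $k(K+1-t)\le(n-\ell)t$.
- If $\ell>r$, let $t$ samples each show only $r$ coordinates of $[\ell]$, chosen cyclically. Hide $[\ell]$ in the remaining samples. A coordinate of $[\ell]$ is hidden at most $K+1-\lfloor rt/\ell\rfloor\le t$ times. Every other coordinate is hidden $t$ times.

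As in the basic attack, the range of $A+v\xi^\top$ fits for every small $v\in\mathbb R^{[\ell]}$. So $\widehat U$ contains $U+\mathbb R^{[\ell]}$, which has dimension $r+\ell$. ∎

### 7.7 Proof of Theorem 4

We begin with a counting principle. Let $F$ be the field generated by the entries of $A$. Almost surely, the $rN$ entries of $Z$ are algebraically independent over $F$. Suppose $F'\subseteq\mathbb R$ has transcendence degree at most $D$ over $F$, and each $z_j$ has transcendence degree at most $r-c_j$ over $F'$. Then $rN\le D+\sum_j(r-c_j)$, so
$$\sum_jc_j\le D.\tag{4}$$

Let $U'\ne U$ fit, put $T=U+U'$, and write $\dim T=r+d$, where $1\le d\le\min(r,k)$. Specifying $U\cap U'$ inside $U$ takes $d(r-d)$ parameters, and specifying $U'$ then takes $dk$ more. Sample $j$ lies in $U\cap(U'+\mathbb R^{H_j})$, whose codimension in $U$ is
$$c_j=\dim(T+\mathbb R^{H_j})-\dim(U'+\mathbb R^{H_j})\ \ge\ \dim(T+\mathbb R^{H_j})-r-|H_j|.\tag{5}$$
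By (4),
$$\sum_jc_j\le d(n-d)\le rk.\tag{6}$$

(a) Fix $v\in U'\setminus U$ and let $V=U+\mathbb Rv$. Sum the optimal weights for $V$ over all hidden entries. This shows that at most $\nu^+(U)t$ samples have $V\cap\mathbb R^{H_j}\ne0$. Every other sample has $c_j\ge1$ by (5). So (6) gives $N-\nu^+(U)t\le rk$, which proves the first claim.

For the converse, let $V=U+\mathbb Rv$ attain $\nu^+(U)$. Linear programming duality gives a distribution on finitely many nonzero vectors of $V$ under which each coordinate is nonzero with probability at most $1/\nu^+(U)<\rho$. For large $N$, we can therefore assign such a vector $v_j$ to every sample and hide its support within budget. Choose a hyperplane $U'\ne U$ of $V$ that contains no $v_j$. It fits, because $U'+\mathbb Rv_j=V$.

(b) Let $\beta$ be optimal for $\nu=\nu(U)$, and define
$$g(H)=\min\{d,\ \dim(T\cap\mathbb R^H)\}.$$
By (5) and $c_j\ge0$, we have $c_j\ge d-g(H_j)$. If $\beta(H)<1$, then $U\cap\mathbb R^H=0$, and so $g(H)=\dim(T\cap\mathbb R^H)$.

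The function $\Psi(\theta)=\max_{C\subseteq[n]}(g(C)-\theta\beta(C))$ is continuous and takes values in $[0,d]$ for $\theta\geq 0$. Choose $\theta\in[d,2d]$ with $\theta+\Psi(\theta)=2d$, and let $C$ attain the maximum. Then
$$\theta(1-\beta(C))=2d-g(C)\ge d,\tag{7}$$
so $\beta(C)<1$. Choose $I\subseteq C$ of size $g(C)$ onto which $T\cap\mathbb R^C$ projects injectively. We claim that every $H$ satisfies
$$g(H)\le|H\cap I|+\theta\,\beta(H\setminus C).\tag{8}$$

If $\beta(H\cup C)\ge1$, the last term is at least $d$ by (7). Otherwise, the dimension formula for a sum of subspaces gives
$$g(H)\le g(H\cap C)+\big(g(H\cup C)-g(C)\big).$$
The first term is at most $|H\cap I|$ by the choice of $I$. The second is at most $\theta\beta(H\setminus C)$ by the maximality of $C$. This proves (8).

Sum (8) over the samples and use $\nu\ge1$:
$$\sum_jg(H_j)\le t\big(g(C)+\theta(\nu-\beta(C))\big)=t\big(\Psi(\theta)+\theta\nu\big)\le2d\nu t.$$
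Now (6) gives $N-2\nu t\le n-d<n$, which proves (b).

Finally, $\nu\le\nu^+$ by definition. Comparing (a) with (b) as $N\to\infty$ gives $\nu^+\le2\nu$. ∎

### 7.8 Proof of Theorem 5

Suppose $g$ matches the visible entries but does not satisfy the same relations as $f$. Call $H$ *blind* if every polynomial relation among $(g_i)_{i\notin H}$ also holds among $(f_i)_{i\notin H}$.

Let $F$ be the field generated by the coefficients of $f$. Obtain $F'$ by adjoining the $D=n\binom{r+q}q$ coefficients of $g$. The relations among any coordinates of $g$ are spanned by relations defined over $F'$. If $H_j$ is not blind, some such relation $P$ on the visible coordinates has $P\circ f\ne0$ and $P(f(z_j))=0$. By the counting principle (4), at most $D$ samples are not blind.

It remains to show that at most $2\nu t$ samples are blind, where $\nu=\nu(f)\ge1$. Let $\beta$ be optimal weights, and let $H$ be blind with $\beta(H)<1$. Then $(f_i)_{i\notin H}$ generate the field $\mathbb R(f_1,\dots,f_n)$, which has transcendence degree $r$. Blindness gives a surjection of domains
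$$\mathbb R[g_i:i\notin H]\to\mathbb R[f_i:i\notin H].$$
The source has dimension at most $r$ and the target has dimension $r$, so this is an isomorphism. Its inverse extends to a field embedding
$$\iota_H:\mathbb R(f_1,\dots,f_n)\to\mathbb R(g_1,\dots,g_n),\qquad \iota_H(f_i)=g_i\ \text{ for } i\notin H.$$

Let $C$ be a blind set of least weight $c$. If $c\ge1/2$, summing weights bounds the number of blind samples by $2\nu t$.

Otherwise $\iota_C$ is defined. Some $i_0$ has $\iota_C(f_{i_0})\ne g_{i_0}$, since $f$ and $g$ have different relations. If $H$ is blind and $\beta(H\cup C)<1$, then $\iota_H$ and $\iota_C$ agree on the generators $(f_i)_{i\notin H\cup C}$. They are then equal, which forces $i_0\in H$. Every other blind set has $\beta(H\setminus C)\ge1-c$. The number of blind samples is thus at most
$$t\Big(1+\frac{\nu-c}{1-c}\Big)\le2\nu t.$$
In both cases $N\le D+2\nu t$, contrary to the hypothesis. ∎

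### 7.9 Proof of Theorem 6

The matrix $\hat X$ differs from $X$ in at most $t$ entries per row, or $2t$ for replacements. By hypothesis, its column space is $U$. Each nonzero column of $\hat X-X$ thus lies in $U$, and its support has weight at least one under the optimal weights. At most $2\epsilon N$ columns are therefore wrong. Likewise, for missing entries, at most $\epsilon N$ samples lack a unique completion.

The remaining steps are standard; compare Chen et al. (2018). Identify $(U,\|\cdot\|_\Sigma)$ with Euclidean $\mathbb R^r$.

(a) By the VC inequality, with probability at least $1-\delta/2$, the clean empirical mass of every halfspace is within $O(\eta)$ of its Gaussian mass. For the columns of $\hat X$, the discrepancy is at most $\zeta=2\epsilon+O(\eta)$. Hence $\mu$ has empirical depth at least $1/2-\zeta$. A Tukey median lies in $U$ and has Gaussian depth at least $1/2-2\zeta$. That depth equals $\Phi(-\|\hat\mu-\mu\|_\Sigma)$, where $\Phi$ is the standard normal distribution function. The error is thus $O(\zeta)$ when $\zeta\le1/8$.

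(b) There are at most $(e/\epsilon)^{\epsilon N}$ sets $J\subseteq[N]$ of size at most $\epsilon N$. By Gaussian concentration and a union bound, with probability at least $1-\delta/2$,
$$\Big\|\sum_{j=1}^N(x_j-\mu)\Big\|_\Sigma=O(N\eta),\qquad \max_J\Big\|\sum_{j\in J}(x_j-\mu)\Big\|_\Sigma=O\big(N\epsilon\sqrt{\log(e/\epsilon)}+N\eta\big).$$
Subtract the discarded samples from the full sum, and divide by the number retained, which is at least $(1-\epsilon)N$. ∎

### 7.10 Proof of Theorem 7

Any $r$ samples span $U$, so every recorded relation holds on $U$. Suppose the output contains some $v\notin U$, and let $V=U+\mathbb Rv$.

As in Section 7.7, at least $N-\nu^+(U)t$ samples have $V\cap\mathbb R^{H_j}=0$. Each of them shows a set $I$ of $r+1$ coordinates with $V_I=\mathbb R^I$. By the pigeonhole principle, one such $I$ is visible in at least $r$ samples. Since $\dim U_I\le r$, the algorithm records a nonzero relation on $I$. This relation cannot hold on $V$, which is a contradiction. ∎
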